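\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Law for Costless Switching with $N$ Interventions,\\ with an Application to a Diffusion with a Change Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper finds the asymptotic loss of a controller who switches among finitely many actions at no cost, but at most $N$ times on every path. The action may affect the running reward and the drift, and no Markov structure is needed. We assume that the differences of the Hamiltonians of the actions are It\^o processes with continuous volatilities and finite moments, that the two largest are within $\delta$ of each other for a time of order $\delta$, and that triple ties carry no local time. The loss is then $K/(24N^2)+o(N^{-2})$, where $K$ comes from a backward equation driven by the local time of ties. The same equation gives the limiting pace at which optimal strategies spend their interventions. We verify the assumptions, on any finite horizon, for trading a geometric Brownian motion whose drift changes at an exponential time to a level with an arbitrary bounded prior. For a fall from a positive drift to a known negative one, a one-dollar stake and an infinite horizon, the constant is explicit. It is exactly $27$ times the constant for a budget that holds only on average.
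\end{abstract}

\section{Introduction}

An investor watches a stock whose drift will move, at a hidden time, to a hidden level. If she could trade without limit, she would hold the stock exactly when her estimate of the drift is positive. That estimate changes sign infinitely often as soon as it reaches zero, so no real account can follow this rule. Suppose she is allowed $N$ trades. How much does she lose? And how quickly should she use them, when she does not know how long the sign of the drift will stay in doubt?

In general terms, this is the question of how a control problem with $N$ interventions approaches the problem with infinitely many. The paper \cite{AKL} Abbas-Turki, Karatzas and Li (2014) solves the change-point problem for fixed $N$ by $N$ nested optimal stopping problems, and computes the case of two costless trades. It recalls from Bensoussan and Lions (see \cite{BL}) that the values converge as $N\to\infty$. The nested recursion does not display the rate of convergence or the behaviour of the optimal times.

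Three lines of work are close to this question. For switching with a constant positive cost, \cite{HJ} Hamad\`ene and Jeanblanc (2007) bound the error by a multiple of $1/N$; see also \cite{DHP} Djehiche, Hamad\`ene and Popier (2009). For a small cost and no budget, \cite{Dixit} Dixit (1991) and \cite{LDPB} de Lataillade, Deremble, Potters and Bouchaud (2012) find, in one-dimensional models, an inaction band proportional to the cube root of the cost. Finally, for tracking a continuously varying target, exact budgets are studied by \cite{MP} Martini and Patry (1999) and \cite{RMB} Rabi, Moustakides and Baras (2012). Sharp asymptotics for tracking are obtained by \cite{Fuk} Fukasawa (2014), \cite{GL} Gobet and Landon (2014) and \cite{CRT} Cai, Rosenbaum and Tankov (2017), with the number of interventions entering the criterion rather than a pathwise constraint.

Here the set of actions is finite and the budget must hold on every path. Let $\ell$ be the local time of ties between the two best actions, let $s$ be the volatility of the difference of their Hamiltonians, and put $dA=s^{-2/3}d\ell$. Under the regularity, margin and no-triple-tie conditions of Section \ref{ss:ass}, we prove that the value $V_N$ with $N$ interventions and the unrestricted value $V$ satisfy
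\[
\lim_{N\to\infty}N^2(V-V_N)=\frac{Y_0}{24},\qquad
Y_t=3\,\E\Big[\int_t^T Y_r^{2/3}\,dA_r\,\Big|\,\F_t\Big],
\]
where $Y$ is the largest solution of the equation on the right. We also prove that, while $Y_t>0$, the fraction of its budget that an optimal strategy has left at time $t$ converges to $\exp(-\int_0^tY^{-1/3}dA)$. To leading order, one scalar backward equation thus replaces the $N$ stopping problems, in any dimension.

The proof shows that the budget acts as a switching cost which is a local martingale. Near a tie we use a corrector function, an idea familiar from small-cost expansions such as \cite{ST} Soner and Touzi (2013), and we recover the cube-root band of \cite{Dixit,LDPB}. Reducing a homogeneous budget problem to a scalar backward equation is a device from optimal liquidation; see \cite{AJK} Ankirchner, Jeanblanc and Kruse (2014). To our knowledge, the sharp law for a pathwise budget and the limit theorem for the intervention times are new, even for a one-dimensional diffusion.

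Section \ref{s:form} states the problem and the assumptions. Section \ref{s:solve} proves the general theorem. Section \ref{s:gbm} applies it to the stock with a change point. Section \ref{s:disc} treats multidimensional controlled diffusions and compares pathwise with average budgets.

\section{Problem formulation}\label{s:form}

Section \ref{ss:model} describes the switching problem. Section \ref{ss:ass} gives the assumptions and defines the clock $A$. Facts about local times are taken from Chapter VI of \cite{RY} Revuz and Yor (1999), with the normalization $d|Z|=\operatorname{sgn}(Z)\,dZ+d\ell^Z$.

\subsection{Switching with a budget}\label{ss:model}

Let $(\Omega,\F,(\F_t),\PP^0)$ satisfy the usual conditions, with $\F_0$ trivial. Let $W$ be a $d$-dimensional Brownian motion such that every local martingale is a constant plus a stochastic integral with respect to $W$.

The actions are $0,1,\dots,m$, with $m\ge1$. A \emph{strategy} $\alpha$ is an adapted, right-continuous step process with values in this set, with $\alpha_{0-}=0$. Its jumps are the \emph{interventions}, and $n_t=n^\alpha_t$ is their number in $[0,t]$.

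Action $i$ has a running reward $h^i$ and an $\R^d$-valued drift $\beta^i$, both progressively measurable. For a finite horizon $T$, we take $\beta^i$ bounded, $h^i\in L^2(dt\otimes d\PP^0)$, and a terminal reward $\xi\in L^2(\F_T)$. We also allow $T=\infty$, provided that $\xi$, $h^0$ and all the $\beta^i$ vanish. Let $\PP^\alpha$ have as its density the stochastic exponential of $\int\beta^{\alpha_t}_t\cdot dW_t$, and put
\[
J(\alpha)=\E^\alpha\Big[\xi+\int_0^Th_t^{\alpha_t}dt\Big],\qquad
V_N=\sup_{n_T\le N\text{ a.s.}}J(\alpha),\qquad
\overline V_N=\sup_{\E^\alpha n_T\le N}J(\alpha).
\]
Let $V$ be the supremum of $J$ over all progressively measurable choices of action.

For $T<\infty$, the Lipschitz backward equation
\[
dS_t=-\max_i\,(h^i_t+\beta^i_t\cdot Z_t)\,dt+Z_t\cdot dW_t,\qquad S_T=\xi,
\]
has a unique square-integrable solution (\cite{EPQ} El Karoui, Peng and Quenez (1997)). We call $H^i=h^i+\beta^i\cdot Z$ the \emph{Hamiltonian} of action $i$. When the drifts vanish, and in particular for $T=\infty$, it is just $h^i$. Put
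\[
M^i=H^i-H^0,\qquad M^*=\max_iM^i,\qquad g_t=M^*_t-M_t^{\alpha_t},\qquad R_t=\int_0^tg_r\,dr.
\]
We call $g$ the \emph{shortfall} of $\alpha$. Let $\alpha^*_t$ be the least maximizer of $M^i_t$. Girsanov's theorem gives $S_0=J(\alpha)+\E^\alpha R_T$. Hence $\alpha^*$ attains $V$, and
\begin{equation}\label{regret}
V-J(\alpha)=\E^\alpha R_T.
\end{equation}
For $T=\infty$ this identity is immediate, $V$ being finite by Assumption \ref{A1}(i) below.

\subsection{The assumptions and the clock}\label{ss:ass}

Let $G_t$ be the difference between the largest and the second largest of the $M^i_t$. Let $\mathcal O(\delta)=\int_0^T\one_{\{G_t\le\delta\}}dt$.

\begin{assumption}\label{A1}
(i) Each $M^i$ is an It\^o process, $dM^i=b^i\,dt+s^i\cdot dW$, where $s^i$ has continuous paths. The variable $\int_0^T\big(M^*+\sum_i|b^i|+\sum_i|s^i|^2\big)dt$ has moments of all orders.

(ii) There is $\delta_0>0$ such that $\sup_{0<\delta\le\delta_0}\delta^{-1}\|\mathcal O(\delta)\|_p<\infty$ for every $p<\infty$.
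\end{assumption}

By the margin condition (ii), ties occupy a Lebesgue-null set of times. Applying Tanaka's formula $m$ times, we get
\begin{equation}\label{tanaka}
dM^*=\sum_i\one_{\{\alpha^*=i\}}\,dM^i+\tfrac12\,d\ell,
\end{equation}
where $\ell$ is continuous, nondecreasing and carried by $\{G=0\}$. On an interval where only $i$ and $j$ can be maximal, $d\ell$ is the local time of $M^i-M^j$ at zero. The left and right local times agree there, because ties are Lebesgue-null.

\begin{assumption}\label{A2}
The measure $d\ell$ does not charge the times at which three or more actions are maximal.
\end{assumption}

This assumption is empty for two actions. When exactly $i$ and $j$ are maximal, put $s_t=|s^i_t-s^j_t|$. The \emph{clock} is
\[
A_t=\int_0^ts_r^{-2/3}\,d\ell_r .
\]

Both assumptions are in force until the end of Section \ref{s:solve}. We write $\PP=\PP^{\alpha^*}$, and take expectations and norms under $\PP$. The densities $d\PP^\alpha/d\PP^0$ and $\mathcal E^\alpha=d\PP^\alpha/d\PP$ have moments of all orders, bounded uniformly in $\alpha$. By H\"older's inequality, bounds on all moments under $\PP^0$ carry over to $\PP$ and to $\PP^\alpha$. The letter $k_0$ denotes finite constants that depend only on the model.

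\begin{lemma}\label{l:clock}
The variables $\ell_T$ and $A_T$ have moments of all orders. In particular $s>0$ holds $d\ell$-almost everywhere.
\end{lemma}

\begin{proof}
For $\ell_T$, use \eqref{tanaka} and the Burkholder--Davis--Gundy inequality. Consider the open set of times at which both $M^i$ and $M^j$ exceed all the others. There $d\ell$ is the vague limit of $(2\delta)^{-1}\one_{\{G\le\delta\}}|s^i-s^j|^2dt$ as $\delta\to0$. The function $|s^i-s^j|^{-2}$ is lower semicontinuous, so summing over pairs gives
\[
\int_0^Ts^{-2}d\ell\le\liminf_{\delta\to0}\frac{\mathcal O(\delta)}{2\delta}.
\]
This has all moments by Fatou's lemma. Finally $A_T\le(\int_0^T s^{-2}d\ell)^{1/3}\,\ell_T^{2/3}$.
\end{proof}

\begin{lemma}\label{l:dens}
If $J(\alpha^N)\to V$, then $\mathcal E^{\alpha^N}\to1$ in $L^2$.
\end{lemma}

\begin{proof}
We may suppose $T<\infty$. For $\delta\le\delta_0$, the relative entropy of $\PP^\alpha$ with respect to $\PP$ is at most a constant times
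\[
\E^\alpha\int_0^T\one_{\{\alpha\ne\alpha^*\}}dt\le\delta^{-1}\E^\alpha R_T+\E^\alpha\mathcal O(\delta)\le\delta^{-1}(V-J(\alpha))+k_0\delta.
\]
So it tends to zero along $\alpha^N$. Pinsker's inequality gives convergence in $L^1$, and the moment bounds upgrade it to $L^2$.
\end{proof}

\section{Solving the problem for a large budget}\label{s:solve}

Section \ref{ss:pace} solves a limiting problem, in which a unit budget is spent continuously against the clock $A$. Section \ref{ss:tie} relates loss to the number of interventions near a tie. Section \ref{ss:law} combines the two.

\subsection{The pacing problem}\label{ss:pace}

Define
\begin{equation}\label{K}
K=\inf\Big\{\E\int_0^T\nu^{-2}dA\ :\ \nu\ge0\text{ progressive},\ \int_0^T\nu\,dA\le1\text{ a.s.}\Big\}.
\end{equation}
We compare this with the equation
\begin{equation}\label{bsde}
Y_t=3\,\E\Big[\int_t^TY_r^{2/3}dA_r\,\Big|\,\F_t\Big],\qquad Y\ge0,\quad Y_0<\infty.
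\end{equation}
Every solution is a continuous supermartingale of class (D) that vanishes at $T$. Zero is always a solution.

\begin{proposition}\label{p:pace}
Equation \eqref{bsde} has a largest solution $Y$. It satisfies $Y_0=K$ and $Y_t\ge\E[(A_T-A_t)^3|\F_t]$, so that $A$ is constant after $\zeta=\inf\{t:Y_t=0\}$. For $t<\zeta$ put
\[
q_t=\exp\Big(-\int_0^tY^{-1/3}dA\Big),\qquad C_t=Y_t/q_t^3 .
\]
Then $C$ extends to a nonnegative continuous local martingale, and
\begin{equation}\label{C}
C_0=K,\qquad\int_0^tC^{-1/3}dA=1-q_t\quad(t<\zeta),\qquad\E\int_0^TC^{2/3}dA=K.
\end{equation}
Moreover,
\begin{equation}\label{bounds}
\E A_T^3\le K\le\Big(\int_0^\infty\PP(A_T>x)^{1/3}dx\Big)^3.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Existence.} Let $\Psi(Y)$ be the right side of \eqref{bsde}, and let $Y^{(0)}_t=\E[(A_T-A_t)^3|\F_t]$. By optional projection and Jensen's inequality,
\[
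Y^{(0)}_t=3\,\E\Big[\int_t^T\E[(A_T-A_r)^2|\F_r]\,dA_r\Big|\F_t\Big]\le\Psi(Y^{(0)})_t.
\]
Since $\Psi$ is monotone, the iterates $Y^{(j+1)}=\Psi(Y^{(j)})$ increase. They are nonnegative supermartingales, so the maximal inequality gives $\E(\sup Y^{(j)})^{3/4}\le4(Y_0^{(j)})^{3/4}$. By H\"older's inequality,
\[
Y_0^{(j)}\le Y_0^{(j+1)}\le3\,\E\big[(\sup Y^{(j)})^{2/3}A_T\big]\le12\,\|A_T\|_9\,(Y_0^{(j)})^{2/3}.
\]
Thus $Y^{(j)}_0$ is bounded. By monotone convergence the limit $Y\ge Y^{(0)}$ solves \eqref{bsde}.

\emph{Every solution is a lower bound.} Let $Y'$ solve \eqref{bsde}, and let $\nu$ be admissible in \eqref{K} with finite cost. Put $r_t=1+\varepsilon-\int_0^t\nu\,dA\ge\varepsilon$. The drift of $Y'/r^2+\int\nu^{-2}dA$ is
\[
(\nu^{-2}+2x\nu-3x^{2/3})\,dA,\qquad x=Y'/r^3.
\]
It is nonnegative by the arithmetic-geometric mean inequality. As $Y'/r^2$ is of class (D) and vanishes at $T$, we get $Y_0'\le(1+\varepsilon)^2\,\E\int\nu^{-2}dA$. Hence $Y'_0\le K$.

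\emph{The solution $Y$ is an upper bound.} Take $\nu=C^{-1/3}=qY^{-1/3}$ on $[0,\zeta)$. Then $dq=-\nu\,dA$, so $\nu$ is admissible. The same computation shows that $Y/q^2+\int\nu^{-2}dA$ is a nonnegative local martingale on $[0,\zeta)$. Since $A$ is constant after $\zeta$,
\[
K\le\E\int_0^TC^{2/3}dA\le Y_0\le K.
\]
Starting both arguments at time $t$, conditionally on $\F_t$, gives $Y'_t\le Y_t$.

We have $dC=q^{-3}(dY+3Y^{2/3}dA)$. So $C$ is a positive local martingale on $[0,\zeta)$ and has a finite limit at $\zeta$. We keep it constant afterwards; if $K=0$ we put $C=0$. This proves \eqref{C}.

Finally, H\"older's inequality gives $A_T^3\le\int\nu^{-2}dA$ for every admissible $\nu$. For the upper bound in \eqref{bounds}, take $\nu_t=F(A_t)^{1/3}/\int_0^\infty F^{1/3}dx$, where $F(x)=\PP(A_T>x)$.
\end{proof}

\subsection{Loss and interventions near a tie}\label{ss:tie}

The \emph{$\delta$-rule} switches to $\alpha^*$ whenever the shortfall is at least $\delta$, and otherwise does nothing. Under this rule, $\alpha\neq\alpha^*$ forces $G\le\delta$. Therefore
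\begin{equation}\label{crude}
\text{the loss }\textstyle\int g\,dt\text{ accumulated under the $\delta$-rule is at most }\delta\,\mathcal O(\delta).
\end{equation}
For any strategy, \eqref{tanaka} shows that between interventions
\begin{equation}\label{dg}
dg=dD+\tfrac12d\ell,\qquad D=\sum_i\int(\one_{\{\alpha^*=i\}}-\one_{\{\alpha=i\}})\,dM^i.
\end{equation}
The moments of $Q=\frac12\ell_T+2\sup|D|$ are bounded uniformly in $\alpha$. Suppose that, starting from zero shortfall, $j$ consecutive interventions each reset the shortfall from at least $\delta$ to zero. Then \eqref{dg} gives
\begin{equation}\label{Q}
j\delta\le Q.
\end{equation}

The first lemma obtains the right order of magnitude under a pathwise budget. It will serve as a reserve.

\begin{lemma}\label{l:reserve}
For all large $n$, any strategy can be continued from any stopping time $\tau$ with at most $n$ further interventions, in such a way that $\|R_T-R_\tau\|_2\le k_0n^{-2}$.
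\end{lemma}

\begin{proof}
Put $\delta_j=4^j/n$, and let $j_*$ be the largest $j$ with $\delta_j\le\delta_0$. Switch to $\alpha^*$ at $\tau$. In phase $j=1,\dots,j_*$, follow the $\delta_j$-rule until it has made $\lfloor n2^{-j-1}\rfloor$ interventions. If all phases are completed, switch to action $0$ for good. This uses at most $n/2+2\le n$ interventions.

Since $2^{j_*}$ is of order $\sqrt n$, a completed phase $j$ contains at least $n2^{-j-2}$ interventions. By \eqref{Q}, its completion forces $Q\ge2^{j-2}$, an event of probability at most $k_02^{-20j}$. Phase $j$ starts only if phase $j-1$ is completed. By \eqref{crude} and H\"older's inequality, its loss has $L^2$ norm at most
\[
k_0\,\delta_j\|\mathcal O(\delta_j)\|_4\,2^{-5j}\le k_0\,2^{-j}n^{-2}.
\]
The loss after the last phase has norm at most $k_0\|\int_0^TM^*dt\|_4\,2^{-5j_*}\le k_0n^{-5/2}$. Summing completes the proof.
\end{proof}

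Let $\tau\le\tau'\le T$ be stopping times, let $e>0$ be $\F_\tau$-measurable, and put $\delta=e/N$. We write $o_P$ for convergence in probability as $N\to\infty$. Ties are Lebesgue-null, and $\int_0^T(|b^i|+|s^i|^2)dt$ is finite. So dominated convergence gives, for progressive integrands $\varphi^N$,
\begin{equation}\label{small}
|\varphi^N|\le\one_{(\tau,\tau']}\one_{\{G\le\delta\}}\quad\Longrightarrow\quad\sup_t\Big|\int_0^t\varphi^NdM^i\Big|=o_P(1).
\end{equation}
If the $\delta$-rule is followed on $[\tau,\tau')$, each intervention after $\tau$ resets $g$ from $\delta$ to $0$. By \eqref{dg} and \eqref{small}, the number $\Delta n$ of interventions on this interval satisfies
\begin{equation}\label{count}
\delta\,\Delta n=\tfrac12(\ell_{\tau'}-\ell_\tau)+o_P(1).
\end{equation}

\paragraph{Blocks.} Let $c\ge0$ be a continuous adapted process, and let $0<\eta<1/2$. Cut $[0,T\wedge\eta^{-1}]$ at the successive times at which one of the processes $M^i$, $s^i$, $c$ has moved by $\eta^2/2$. Almost surely this gives finitely many \emph{blocks}.

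At the start $\tau$ of a block, let $i,j$ be the two best actions, and put $v=|s^i_\tau-s^j_\tau|$. Call the block \emph{regular} if $\eta\le v\le\eta^{-1}$ and every other action has shortfall at least $2\eta$ at $\tau$. Throughout a regular block, the other actions have shortfall at least $\eta$, and
\[
(1-\eta)v\le|s^i-s^j|\le(1+\eta)v.
\]
The remainder $[T\wedge\eta^{-1},T)$ counts as one irregular block. By Assumption \ref{A2} and Lemma \ref{l:clock}, $d\ell$-almost every time is a tie of exactly two actions with $s>0$. Hence:
\begin{equation}\label{cover}
d\ell\text{-almost every time lies in a regular block for all small }\eta.
\end{equation}

On a regular block put $M=M^i-M^j$. For a strategy $\alpha$, let $u=-1$ when $\alpha=j$, and $u=1$ otherwise. The corrector is
\[
\psi(x)=\int_0^{x^-}(\delta^2-y^2)^+dy,\qquad0\le\psi\le\tfrac23\delta^3.
\]
Its second derivative is a point mass of size $\delta^2$ at zero, plus the function $-2x^-\one_{\{|x|<\delta\}}$. Also $|\psi'(x)|\le\delta^2\one_{\{|x|\le\delta\}}$. Apply the It\^o--Tanaka formula to $\psi(uM)$ between interventions, and use \eqref{small}. Uniformly over subintervals $I$ of the block, and for any sequence of strategies,
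\begin{equation}\label{key}
\int_I|s^i-s^j|^2(uM)^-\one_{\{|M|<\delta\}}dt+\sum_{t\in I}\big[\psi(u_{t-}M_t)-\psi(u_tM_t)\big]
=\tfrac12\delta^2\ell(I)+o_P(N^{-2}).
\end{equation}
This identity yields both bounds. For the lower bound, define
\[
\Delta^N_c(I)=24N^2\int_Ig\,dt+\frac2N\int_Ic\,dn-3\int_Ic^{2/3}dA .
\]

\begin{lemma}\label{l:lower}
Let $c\ge0$ be adapted, with bounded continuous paths. For every sequence of strategies $\alpha^N$ and every deterministic interval $I$, the negative part of $\Delta^N_c(I)$ tends to zero in probability.
\end{lemma}

\begin{proof}
On a regular block $B=(\tau,\tau']$, put $\bar s=(1+\eta)v$ and $\bar c=(c_\tau-\eta^2)^+$. If $\bar c>0$, take $\delta=(\bar c\bar s^2)^{1/3}/(2N)$. Once $\delta<\eta$, we have $(uM)^-\one_{\{|M|<\delta\}}\le g$. Indeed $g=(uM)^-$ if $\alpha\in\{i,j\}$, and $g\ge\eta$ otherwise. Each term of the sum in \eqref{key} is at most $\frac23\delta^3$. Multiplying \eqref{key} by $24N^2/\bar s^2$ gives
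\[
24N^2\int_{I\cap B}g\,dt+\frac{2\bar c}N\,n(I\cap B)\ge3\,\bar c^{2/3}\bar s^{-2/3}\ell(I\cap B)-o_P(1).
\]
This is trivial if $\bar c=0$. Now use $\bar c\le c$ and sum over the regular blocks. By \eqref{cover} and dominated convergence, the main terms on the right add up to a quantity that tends to $3\int_Ic^{2/3}dA$ as $\eta\to0$.
\end{proof}

\begin{lemma}\label{l:upper}
Let $c$ be continuous and adapted, with values in a fixed compact subset of $(0,\infty)$, and let $\varepsilon'>0$. There are strategies $\alpha^N$ such that $n_T/N$ and $N^2R_T$ are bounded in $L^2$, $n_T/N$ converges in probability to a variable $\Lambda$, and
\[
\E\Big|\Lambda-\int_0^Tc^{-1/3}dA\Big|\le\varepsilon',\qquad\limsup_N24N^2\,\E R_T\le\E\int_0^Tc^{2/3}dA+\varepsilon'.
\]
\end{lemma}

\begin{proof}
On a regular block use the $\delta$-rule with $\delta=(c_\tau v^2)^{1/3}/(2N)$. On the irregular blocks use $\delta=e/N$, with a constant $e>0$. All values of $N\delta$ lie between two positive constants. So the $L^2$ bounds follow from \eqref{crude} and \eqref{Q}.

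By \eqref{count}, $n_T/N$ converges in probability to
\[
\Lambda=\sum_{B\text{ regular}}(c_\tau v^2)^{-1/3}\ell(B)+\frac1{2e}\sum_{B\text{ irregular}}\ell(B).
\]
On a regular block and for large $N$, only $i$ and $j$ are used, and each intervention after $\tau$ contributes exactly $\frac23\delta^3$ to \eqref{key}. With \eqref{count} this gives
\[
\int_B|s^i-s^j|^2g\,dt=\big(\tfrac12-\tfrac13\big)\delta^2\ell(B)+o_P(N^{-2}).
\]
The irregular blocks together lose at most $(e/N)\,\mathcal O(e/N)$. By uniform integrability,
\[
\limsup_N24N^2\,\E R_T\le(1-\eta)^{-2}\,\E\sum_{B\text{ regular}}c_\tau^{2/3}v^{-2/3}\ell(B)+k_0e^2.
\]
Choose $e$ with $k_0e^2\le\varepsilon'/2$. Then let $\eta\to0$, using \eqref{cover} and dominated convergence; note that $v^{-2/3}d\ell\le2\,dA$ on regular blocks.
\end{proof}

\subsection{The sharp law}\label{ss:law}

\begin{theorem}\label{t:main}
Under Assumptions \ref{A1} and \ref{A2}, let $Y$ be the largest solution of \eqref{bsde}, and $K=Y_0$.
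\begin{enumerate}
\item[(a)] $\displaystyle\lim_{N\to\infty}N^2(V-V_N)=K/24$.
\item[(b)] Let $\alpha^N$ use at most $N$ interventions, with $V_N-J(\alpha^N)=o(N^{-2})$. Then for every $t$,
\[
\frac{n_t^{\alpha^N}}N\longrightarrow1-\exp\Big(-\int_0^tY^{-1/3}dA\Big)\quad\text{in probability on }\{Y_t>0\}.
\]
\item[(c)] $\displaystyle\lim_{N\to\infty}N^2(V-\overline V_N)=(\E A_T)^3/24$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound in (a).} Fix $\varepsilon>0$ and $k>1$. Apply Lemma \ref{l:upper} with $c=(C\wedge k)\vee k^{-1}$ and $\varepsilon'=1/k$. By \eqref{C},
\[
\int_0^Tc^{-1/3}dA\le1+k^{-1/3}A_T,\qquad\E\int_0^Tc^{2/3}dA\le K+k^{-2/3}\E A_T .
\]
In particular $p_k=\PP(\Lambda\ge1+\varepsilon)$ tends to zero as $k\to\infty$.

Follow $\alpha^N$ until it has made $\lceil(1+\varepsilon)N\rceil$ interventions. If this happens, continue by Lemma \ref{l:reserve} with $n=\lceil\varepsilon N\rceil$. The resulting strategy uses at most $(1+2\varepsilon)N+2$ interventions on every path. For it, $N^2R_T$ is bounded in $L^2$, and by the Cauchy--Schwarz inequality
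\[
\limsup_N24N^2\,\E R_T\le K+k^{-2/3}\E A_T+k^{-1}+k_0\varepsilon^{-2}p_k^{1/2}.
\]
The $L^2$ bound and \eqref{regret} show that its value tends to $V$. So Lemma \ref{l:dens} allows us to replace $\E R_T$ by $\E^\alpha R_T=V-J(\alpha)$. Let $k\to\infty$. Since $V_N$ is nondecreasing, $\limsup24N^2(V-V_N)\le(1+2\varepsilon)^2K$. Now let $\varepsilon\to0$.

\emph{Lower bound in (a).} Let $\alpha^N$ be as in (b), with densities $\mathcal E_N$. By the upper bound and Lemma \ref{l:dens}, $\mathcal E_N\to1$. For $k>K$, let $C^k$ be $C$ stopped when it reaches $k$. It is a bounded martingale, and $n_T\le N$ on every path. Therefore
\[
\E\int_{[0,T]}C^k\,dn=\E[C^k_T\,n_T]\le NK.
\]
Put $F_N=24N^2R_T+\frac2N\int C^kdn$ and $F=3\int(C^k)^{2/3}dA$. Then
\begin{equation}\label{lagr}
\E[(\mathcal E_N\wedge1)F_N]\le24N^2(V-J(\alpha^N))+2K.
\end{equation}
By Lemma \ref{l:lower}, the negative part of $(\mathcal E_N\wedge1)F_N-F$ tends to zero in probability. It is dominated by $F$, so it also tends to zero in $L^1$. Hence $\liminf24N^2(V-V_N)\ge\E F-2K$. By \eqref{C} and Fatou's lemma, $\liminf_k\E F\ge3K$. This proves (a).

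\emph{Proof of (b).} By (a), the right side of \eqref{lagr} tends to $3K$. Thus
\[
\limsup_N\E\big|(\mathcal E_N\wedge1)F_N-F\big|\le3K-\E F.
\]
Also $C^k=C$ outside an event of probability at most $K/k$. Letting $k\to\infty$, we get $\Delta^N_C([0,T])\to0$ in probability. Lemma \ref{l:lower}, applied on $[0,t]$ and on $(t,T]$, then gives $\Delta_C^N([0,t])\to0$ for every $t$.

Apply Lemma \ref{l:lower} once more, with $c=(1\pm\varepsilon)C$, and subtract $\Delta^N_C([0,t])$:
\[
\pm\frac{2\varepsilon}N\int_{[0,t]}C\,dn\ge3\big((1\pm\varepsilon)^{2/3}-1\big)\int_0^tC^{2/3}dA-o_P(1).
\]
Dividing by $2\varepsilon$ and letting $\varepsilon\to0$ shows that $N^{-1}\int_{[0,t]}C\,dn\to\int_0^tC^{2/3}dA$ in probability, for every $t$. Every subsequence therefore has a further subsequence along which, almost surely, $N^{-1}C\,dn\to C^{2/3}dA$ weakly on bounded intervals. On $\{Y_t>0\}=\{t<\zeta\}$ the function $1/C$ is continuous on $[0,t]$. So $n_t/N\to\int_0^tC^{-1/3}dA=1-q_t$ there.

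\emph{Proof of (c).} Apply Lemma \ref{l:upper} with the constant $c=(\E A_T+\varepsilon)^3$, and with $\varepsilon'\le\varepsilon$ so small that $\E\Lambda<1$. By Lemma \ref{l:dens}, these strategies satisfy $\E^\alpha n_T\le N$ for large $N$, and $\limsup24N^2(V-\overline V_N)\le c^{2/3}\E A_T+\varepsilon$. Let $\varepsilon\to0$.

Conversely, take strategies with $\E^\alpha n_T\le N$ that are within $o(N^{-2})$ of $\overline V_N$. For a constant $c$, Lemmas \ref{l:dens} and \ref{l:lower} and Fatou's lemma give
\[
\liminf_N24N^2(V-\overline V_N)+2c\ge3c^{2/3}\,\E A_T.
\]
Take $c=(\E A_T)^3$.
\end{proof}

\begin{remark}
The strategies constructed above are truncated versions of the following rule: switch when the shortfall reaches
\[
\frac{(Y_t\,s_t^2)^{1/3}}{2Nq_t}.
\]
Here $Nq_t$ is, to leading order, the number of interventions left. This is the cube-root band for the random switching cost $C_t/(12N^3)$.
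\end{remark}

\section{Geometric Brownian motion with a change point}\label{s:gbm}

We now return to the investor. Section \ref{ss:set} sets up the model. Section \ref{ss:trades} verifies the assumptions for an arbitrary bounded prior, and Section \ref{ss:27} computes the constant in one case.

\subsection{Setting the problem}\label{ss:set}

The price satisfies $dX=X(\theta_t\,dt+\sigma\,dB_t)$, with $X_0>0$ and $\sigma>0$. The drift $\theta_t$ equals $\mu_0$ before a time $\rho$, and equals $U$ from then on. The Brownian motion $B$, the time $\rho$ and the level $U$ are independent. The time $\rho$ is exponential with rate $\lambda>0$. The law $p$ of $U$ has bounded support and is not the point mass at $\mu_0$. Only $X$ is observed, and $(\F_t)$ is its augmented filtration.

The position is $\alpha\in\{0,1\}$, and
\[
J(\alpha)=\E\int_0^T\alpha_tX_t^\gamma\theta_t\,dt,\qquad\gamma\in\{0,1\}.
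\]
This is the expected profit on one share if $\gamma=1$, and on a stake kept at one dollar if $\gamma=0$. Only changes of $\alpha$ count as trades. For $\gamma=1$, $V_2$ is the buy-and-sell value studied in Section 4 of \cite{AKL}. Allowing fractional positions would not change $V_N$, because $J(\alpha)=\int_0^1J(\one_{\{\alpha>x\}})\,dx$ for $\alpha\in[0,1]$.

We use the likelihood-ratio form of the filter, as in \cite{AKL}. Put $y_t=\int_0^tdX/X$ and
\[
L_t(u)=\exp\Big\{\frac{u-\mu_0}{\sigma^2}(y_t-\mu_0t)-\frac{(u-\mu_0)^2t}{2\sigma^2}\Big\},\qquad
\Phi_t(u)=\lambda\int_0^te^{\lambda(t-r)}\frac{L_t(u)}{L_r(u)}\,dr.
\]
The posterior probability of no change is $\Pi^0_t=(1+\int\Phi_t\,dp)^{-1}$. The posterior law of $\theta_t$ has mass $\Pi_t^0$ at $\mu_0$, plus the measure $\Pi^0_t\Phi_t(u)\,p(du)$. Let $\hat\theta_t$ and $\Sigma_t$ be its mean and variance. By \cite{FKK} Fujisaki, Kallianpur and Kunita (1972), the innovation Brownian motion $W$ has the representation property, and
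\begin{equation}\label{filter}
d\hat\theta=\lambda(\E U-\mu_0)\Pi^0dt+\sigma^{-1}\Sigma\,dW.
\end{equation}
We are in the setting of Section \ref{s:form}, with two actions, zero drifts $\beta^i$, and $M^1=X^\gamma\hat\theta$. At a tie, $s=X^\gamma\Sigma/\sigma$ and $d\ell=X^\gamma d\ell^{\hat\theta}$. So the clock is
\begin{equation}\label{Agbm}
dA=X^{\gamma/3}(\sigma/\Sigma)^{2/3}\,d\ell^{\hat\theta}.
\end{equation}

To check the margin condition we use the following. Let $Z$ be an It\^o process with drift $b$, volatility $s^Z$ and local times $\ell^z_T$, $z\in\R$. The occupation formula gives, for all $x,\kappa>0$,
\begin{equation}\label{occ}
\int_0^T\one_{\{|Z|\le x,\ |s^Z|\ge\kappa\}}dt\le2x\kappa^{-2}\sup_z\ell^z_T .
\end{equation}
By \cite{BY} Barlow and Yor (1981), for $1\le r<\infty$ the $L^r$ norm of $\sup_z\ell_T^z$ is at most a constant times that of $\int_0^T|b|\,dt+(\int_0^T|s^Z|^2dt)^{1/2}$.

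\subsection{The value and the timing of $N$ trades}\label{ss:trades}

\begin{theorem}\label{t:gbm}
In the model of Section \ref{ss:set}, let $T<\infty$.
\begin{enumerate}
\item[(a)] All conclusions of Theorem \ref{t:main} hold, with the clock \eqref{Agbm}.
\item[(b)] If $\{\mu_0\}\cup\operatorname{supp}p$ contains a positive and a negative number, then $K>0$, and $Y_t>0$ almost surely for every $t<T$.
\item[(c)] The value $V_{2n}$ of $n$ round trips is concave in $n$, and $n^3(V_{2n+2}-V_{2n})\to K/48$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\Xi\ge1$ denote random variables with moments of all orders. Since $p$ has bounded support, $X_t$, $\Pi^0_t$ and $\Phi_t(u)/t$ all lie in $[\Xi^{-1},\Xi]$, for $0<t\le T$ and $u\in\operatorname{supp}p$. By \eqref{filter},
\[
dM^1=X^\gamma\big[\lambda(\E U-\mu_0)\Pi^0+\gamma(\hat\theta^2+\Sigma)\big]dt+X^\gamma\big(\Sigma/\sigma+\gamma\sigma\hat\theta\big)dW.
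\]
So Assumption \ref{A1}(i) holds.

Suppose $\mu_0\ne0$. When $|\hat\theta|\le|\mu_0|/2$, we have $\Sigma\ge\Pi^0(\mu_0-\hat\theta)^2\ge\Xi^{-1}$. By \eqref{occ}, $\int_0^T\one_{\{|\hat\theta|\le x\}}dt\le\Xi x$ for $x\le|\mu_0|/2$. The same bound is trivial for larger $x$. Taking $x=\delta\sup_t X_t^{-\gamma}$ gives Assumption \ref{A1}(ii).

Suppose $\mu_0=0$. Then the volatility vanishes at the initial tie, and we first change time. The Cauchy--Schwarz inequality gives $\hat\theta^2\le(1-\Pi^0)\,\E[\theta_t^2|\F_t]$, so $\Sigma\ge\Pi^0\,\E[\theta_t^2|\F_t]$. Consequently
\[
|\hat\theta_t|\le\Xi t,\qquad\Xi^{-1}t\le\Sigma_t\le\Xi t.
\]
Both $\hat\theta_t/t$ and $\Sigma_t/t$ extend continuously to $t=0$, since $\Phi_t(u)/t\to\lambda$ uniformly in $u$.

Put $dt'=t^{2/3}dt$ and $\vartheta=t^{-2/3}\hat\theta$. Then $J(\alpha)=\E\int\alpha X^\gamma\vartheta\,dt'$, and the strategies are unchanged. The drift of $\vartheta$ has total variation at most $\Xi\int_0^Tt^{-2/3}dt$. In the time $t'$, the volatility of $\vartheta$ is $\Sigma/(\sigma t)\in[\Xi^{-1},\Xi]$. The volatility of $X^\gamma\vartheta$ is $X^\gamma(\Sigma/\sigma+\gamma\sigma\hat\theta)/t$, which is continuous. So Assumption \ref{A1} holds in the time $t'$, part (ii) again by \eqref{occ}. The transformation multiplies $d\ell$ by $t^{-2/3}$ and $s$ by $t^{-1}$, so it leaves $dA$ unchanged.

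(b) Fix $t<t_1<t_2<T$. Given $\F_t$, the future of $y$ is equivalent in law to a Brownian motion. With positive probability it stays within distance one of a path with slope $x_1$ on $[t,t_1]$ and slope $-x_2$ on $[t_1,t_2]$.

By the formula for $\Phi$, the posterior law at $t_1$ concentrates at the maximum of $\{\mu_0\}\cup\operatorname{supp}p$ as $x_1\to\infty$. For fixed $x_1$, the posterior law at $t_2$ concentrates at the minimum as $x_2\to\infty$. So $\hat\theta$ changes sign on $[t_1,t_2]$ with positive conditional probability. Its drift is bounded and its volatility is continuous and positive there. By Girsanov's theorem and a time change, it then accumulates local time at zero. Thus $Y_t\ge\E[(A_T-A_t)^3|\F_t]>0$.

(c) Having at most $2n$ interventions is the same as having at most $n$ purchases. Take strategies $\alpha$ and $\alpha'$ with at most $n-1$ and $n+1$ purchases. Let $P_t$ be the average of their cumulative purchases, and $S_t$ the average of their cumulative sales. Then $S\le P\le S+1$ and $P\le n$.

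Hence $\lfloor P\rfloor-\lfloor S\rfloor$ and $\lceil P\rceil-\lceil S\rceil$ are $\{0,1\}$-valued strategies with at most $n$ purchases. Their sum is $\alpha+\alpha'$. Since $J$ is linear, $V_{2n-2}+V_{2n+2}\le2V_{2n}$.

The increment $V_{2n+2}-V_{2n}$ therefore lies between the average increments over $[n,(1+\varepsilon)n]$ and over $[(1-\varepsilon)n,n]$. Now use $n^2(V-V_{2n})\to K/96$, and let $\varepsilon\to0$.
\end{proof}

An integrality property of the same kind as in (c) is known for swing options; see \cite{BBP} Bardou, Bouthemy and Pag\`es (2010).

\subsection{A closed form for a known level}\label{ss:27}

\begin{theorem}\label{t:27}
Let $U=\mu_1<0<\mu_0$ be known, $\gamma=0$ and $T=\infty$. Put
\[
\pi_*=\frac{\mu_0}{\mu_0-\mu_1},\qquad\kappa=\frac{2\lambda\sigma^2}{(\mu_0-\mu_1)^2},\qquad f(\pi)=\Big(\frac{1-\pi}\pi\Big)^\kappa e^{\kappa/\pi},
\]
\[
a=2(\mu_0-\mu_1)\Big(\frac\sigma{\mu_0|\mu_1|}\Big)^{2/3}\int_{\pi_*}^1\frac{f(\pi)}{f(\pi_*)}\,d\pi .
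\]
Then
\[
N^2(V-V_N)\to\frac{27a^3}{24},\qquad N^2(V-\overline V_N)\to\frac{a^3}{24}.
\]
For strategies as in Theorem \ref{t:main}(b), $n_t/N\to1-e^{-A_t/(3a)}$ in probability, for every $t$.
\end{theorem}

\begin{proof}
We have $\E[\int_t^\infty\Pi^0dr|\F_t]\le1/\lambda$, and iterating this gives $\E(\int_0^\infty\Pi^0dr)^j\le j!\,\lambda^{-j}$. The process $\hat\theta^+$ and both coefficients in \eqref{filter} are bounded by a constant times $\Pi^0$. So Assumption \ref{A1}(i) holds. Since $\Sigma=(\mu_0-\hat\theta)(\hat\theta-\mu_1)$ is bounded below near $\hat\theta=0$, part (ii) follows from \eqref{occ}.

The process $\Pi=1-\Pi^0$ is the diffusion
\[
d\Pi=\lambda(1-\Pi)\,dt+\sigma^{-1}(\mu_1-\mu_0)\Pi(1-\Pi)\,dW,
\]
whose scale density is $f$. It starts at $0$ and tends to $1$. Its total local time at $\pi_*$ is therefore exponential, with mean $2\int_{\pi_*}^1f(\pi)\,d\pi/f(\pi_*)$. Now $\hat\theta=(\mu_0-\mu_1)(\pi_*-\Pi)$, and $\Sigma=\mu_0|\mu_1|$ at a tie. So $A_\infty$ is exponential with mean $a$, and \eqref{bounds} gives $K\le(3a)^3$.

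Let $Y'_t=27a^2\,\E[A_\infty-A_t|\F_t]$. By the Markov property, $Y'$ is positive, and equals $27a^3$ on the support of $dA$. Hence $Y'$ solves \eqref{bsde}, with $Y_0'=27a^3$. It follows that $K=27a^3$. Since $Y\ge Y'$ and $Y_0=Y_0'$, equation \eqref{bsde} gives $Y=27a^3$ $dA$-almost everywhere. Theorem \ref{t:main} completes the proof.
\end{proof}

\section{Discussions}\label{s:disc}

Section \ref{ss:multi} applies the theorem to a multidimensional diffusion whose drift is controlled. Section \ref{ss:avg} shows that the gap between the two kinds of budget can be arbitrarily large, and records the limits of the results.

\subsection{Multidimensional controlled diffusions}\label{ss:multi}

Consider $dX=b(X,\alpha)\,dt+dW^\alpha$ in $\R^d$, with running reward $h(X,\alpha)$, terminal reward $\xi(X_T)$ and $T<\infty$. Let $b,h,\xi$ be bounded and smooth in $x$, with bounded derivatives. This is the model of Section \ref{s:form} with $X=X_0+W$. The equation
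\[
w_t+\tfrac12\Delta w+\max_iH^i=0,\qquad H^i=h(\cdot,i)+b(\cdot,i)\cdot\nabla w,\qquad w(T,\cdot)=\xi,
\]
has a classical solution whose first two space derivatives are bounded and continuous (Chapter IV of \cite{FS} Fleming and Soner (2006)).

\begin{proposition}
Suppose that, for some $\delta_0>0$, we have $|\nabla H^i-\nabla H^j|\ge\delta_0$ wherever two distinct actions $i,j$ are both within $\delta_0$ of the maximum. Suppose also that, wherever three or more actions are maximal, their gradients $\nabla H^i$ do not lie on one line. Then the conclusions of Theorem \ref{t:main} hold.
\end{proposition}

\begin{proof}
Each component of $\nabla w$ solves a heat equation with bounded right side, and so lies in $W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$. The It\^o formula of \cite{Kry} Krylov (1980) shows that $H^i(t,X_t)$ has bounded drift and bounded continuous volatility $\nabla H^i$. This gives Assumption \ref{A1}(i). Part (ii) follows from \eqref{occ}, applied to each $M^i-M^j$.

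For Assumption \ref{A2}, fix a set $\mathcal S$ of at least three actions and $i\in\mathcal S$, and put $z=(M^j-M^i)_{j\in\mathcal S}$. The times at which $\mathcal S$ is the set of maximizers are covered by countably many stochastic intervals, on each of which the second largest eigenvalue of the diffusion matrix of $z$ is at least some $\eta>0$.

On such an interval, the second-order term in It\^o's formula for $(\varepsilon^2+|z|^2)^{1/2}$ is at least $\frac\eta2(\varepsilon^2+|z|^2)^{-1/2}dt$. The other terms are bounded in probability, uniformly in $\varepsilon$. Hence $\int dt/|z|<\infty$ there, and $|z|$ has no local time at zero.

For a nonnegative continuous semimartingale $Z$, the measure $\one_{\{Z=0\}}dZ$ is half its local time at zero, and so is nonnegative. Apply this to $|z|$ and to $|z|-\max_jz_j$. We get $\one_{\{z=0\}}\,d(\max_jz_j)\le0$. By \eqref{tanaka}, this measure equals $\frac12d\ell$ on the times at which $\mathcal S$ is the set of maximizers. So $d\ell$ does not charge them.
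\end{proof}

\subsection{Pathwise and average budgets}\label{ss:avg}

By \eqref{bounds}, $K\ge\E A_T^3\ge(\E A_T)^3$. So the pathwise budget is strictly more expensive at leading order unless $A_T$ is deterministic. The ratio is $27$ in Theorem \ref{t:27}. When the unknown level can be close to zero, it need not stay bounded.

\begin{proposition}
Let the drift equal a standard normal variable $U$ from time zero, with $\sigma=1$ and $\gamma=0$. For each $T<\infty$, Theorem \ref{t:main} applies. As $T\to\infty$, $\E A_T$ stays bounded, while $K\sim(2\pi)^{-3/2}(\log T)^3$.
\end{proposition}

\begin{proof}
Here $\hat\theta_t=y_t/(1+t)$ is a martingale with volatility $1/(1+t)$. So the assumptions hold by \eqref{occ}, and $dA=(1+t)^{-1/3}d\ell^y$. Let $\mathbb Q$ make $y$ a Brownian motion. On $\{y_t=0\}$, the density of $\PP$ with respect to $\mathbb Q$ on $\F_t$ is $(1+t)^{-1/2}$. Hence
\[
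\E A_T=\int_0^T(1+t)^{-5/6}(2\pi t)^{-1/2}dt,
\]
which is bounded.

Substituting $\tilde\nu=(1+t)^{1/6}\nu$ turns \eqref{K} into the same problem under $\mathbb Q$, with the clock $d\tilde A=(1+t)^{-1/2}d\ell^y$. This is the local time at zero of $Z=y_t/\sqrt{1+t}$. In the time $r=\log(1+t)$, $Z$ is an Ornstein--Uhlenbeck process with drift $-Z/2$ and unit volatility.

Tanaka's formula and the ergodic theorem show that $\tilde A_T/\log T$ converges in probability to $(2\pi)^{-1/2}$, and is bounded in $L^4(\mathbb Q)$. Both sides of \eqref{bounds}, applied to $\tilde A$, are therefore asymptotic to $(2\pi)^{-3/2}(\log T)^3$.
\end{proof}

The results of this paper concern costless changes of action. They do not cover fixed positive costs, interventions that make the state jump as in the general model of \cite{AKL}, or actions that change the volatility or the quality of the observations.

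\end{document}
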